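# The Limits of Efficient Learning in Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein (2013) shows that two identical players who experiment with two perfectly negatively correlated exponential arms have an efficient Markov perfect equilibrium when the stakes are high. I give each of $N\ge2$ players his own positive learning rate on each arm. When a good arm pays at least twice as much as the safe arm, an efficient Markov equilibrium exists if and only if all $2N$ rates are equal. For rates outside finitely many hyperplanes, all Markov equilibria are then bounded away from efficiency, however high the stakes. For two mirror-image specialists, at any stakes, an equilibrium with $n$ discontinuities has a worst-case welfare loss of order at least $1/n$. This rate is attained if two explicit inequalities hold. If either fails, equilibria satisfying a mild regularity condition are bounded away from efficiency.

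Keywords: Strategic Experimentation, Three-Armed Bandit, Specialization, Markov Perfect Equilibrium.

JEL Classification Numbers: C73, D83, O32.

## 1 Introduction

Two laboratories want to know why a component keeps failing. The fault lies either in the material or in the design. Each laboratory pays for its own trials, and both see the results. Klein (2013) showed that the resulting temptation to free-ride need not cause any loss. Let $g$ and $s$ be the flow payoffs of a good risky arm and of the safe arm, $\lambda$ the breakthrough rate, and $r$ the discount rate. The efficient policy is a Markov perfect equilibrium exactly when
$$\frac gs\ge\frac{4(r+\lambda)}{2r+3\lambda}.\tag{1.1}$$

Klein's players are identical, and they are equally good at testing the two hypotheses. He closes by asking what happens if each has a specialty, and whether they would then specialize too much or too little. I take up these questions in order to find out how far his efficiency result extends.

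My first result is that, in its exact form, it extends to no other pattern of abilities. Take any number of players, each with an arbitrary positive rate on each arm, and let $g/s\ge2$. An efficient equilibrium exists only if all rates coincide. Even approximate efficiency requires either equal rates or a *balanced* team, one that can be split into two groups that test the two hypotheses at exactly the same total rate. For every other team, the welfare loss at the worst prior exceeds a fixed fraction of $g$ in every equilibrium. This fraction does not shrink as the stakes rise.

My second result concerns the simplest balanced team. Each of two players has rate $\lambda$ on his own hypothesis and $\mu<\lambda$ on his partner's. At any stakes, an equilibrium whose strategies have $n$ discontinuities loses at least a constant times $1/(n+1)$. I construct equilibria that attain this order under two conditions: the stakes must exceed a threshold that generalizes (1.1), and
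$$(r+\lambda+\mu)^2\ge(r+\lambda)(r+2\lambda).$$
Among regular equilibria, whose strategies take no isolated values, both conditions are also necessary for approaching efficiency. In particular, no level of stakes lets regular equilibria approach efficiency if each player is at least $1+\sqrt2$ times as fast on his own hypothesis as on the other.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats the planner, Section 5 general teams, and Section 6 two specialists. Section 7 concludes. Proofs are in the Appendix.

## 2 Related Literature

The exponential bandit game is due to Keller et al. (2005), whose Markov equilibria are all inefficient. They also observe that players can gain by switching roles more often. Klein & Rady (2011) assign one of two negatively correlated arms to each player, and obtain an efficient equilibrium for low stakes. I use their notion of admissibility. Equilibria in which opposing experiments hold the belief at a switch point originate with them as well, and Section 6 builds on that device. Klein (2013), the closest paper, lets both players use both arms. The sufficiency half of Proposition 5.2(i) is a routine extension of his argument.

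Das et al. (2020) study unequal abilities with a single risky arm. In models of rivalry, which include Chatterjee & Evans (2004), unequal abilities are known to cause excessive duplication (Das, working paper). Das & Klein (2024) find that equilibrium in their patent race coincides with the cartel solution only if firms are equally able or patents confer no protection. Those results rest on payoff externalities, which are absent here.

Hörner et al. (2022) show, with one risky arm, how much history-dependent punishments can improve on Markov equilibria. My lower bounds concern Markov equilibria in continuous time, the concept under which (1.1) was obtained. They cover asymmetric equilibria and equilibria with discontinuous payoffs.

## 3 The Model

Each of $N\ge2$ players divides a unit flow of effort, $k_i=(k_{i,A},k_{i,B},k_{i,S})$, among risky arms $A$ and $B$ and a safe arm $S$. Exactly one risky arm is good, the same one for everybody. The safe arm pays $s>0$, the good arm pays $g>s$ in expectation, and the bad arm pays nothing. Per unit of effort, player $i$ obtains breakthroughs at rate $\alpha_i>0$ on $A$ if $A$ is good, and at rate $\beta_i>0$ on $B$ if $B$ is good. Actions and outcomes are public. Except where $r$ is displayed, I choose the unit of time so that $r=1$.

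Put $K_A=\sum_i\alpha_ik_{i,A}$ and $K_B=\sum_i\beta_ik_{i,B}$. Until the first breakthrough, the probability $p$ that $A$ is good follows
$$\dot p=-(K_A-K_B)p(1-p).\tag{3.1}$$
Afterwards, everybody uses the good arm. An action profile is *frozen* if $K_A=K_B$, and I then write $K$ for the common value. It is *pure* if every player uses a single arm.

A Markov strategy maps beliefs to actions and has finitely many discontinuities. A strategy profile is *admissible* if, from every prior, (3.1) has a monotone solution that stops for good at any belief with a frozen profile and leaves any other belief at once, in the direction of the drift. Such a solution is unique. As in Klein (2013), inadmissible profiles yield $-\infty$. An *equilibrium* is an admissible profile at which no player gains, at any prior, from another Markov strategy.

An equilibrium is *regular* if each of its strategies has one-sided limits everywhere, and takes at each interior belief a convex combination of these limits. Klein's efficient policy can be played in this way. Only Proposition 6.2(iii) assumes regularity.

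It is convenient to work with losses $L_i=1-u_i/g$, where $u_i$ is the expected discounted payoff in flow units. Let $d=1-s/g$ and
$$a_t=p_0e^{-t-\int_0^tK_A},\qquad b_t=(1-p_0)e^{-t-\int_0^tK_B}.$$
The odds on $A$ are $\ell=a/b$, and
$$L_i=\int_0^\infty f_i\,dt,\qquad f_i=k_{i,A}\,b+k_{i,B}\,a+k_{i,S}\,d(a+b).$$
Losses are homogeneous of degree one in $(a,b)$. When I write them as functions of $p$, I set $(a,b)=(p,1-p)$.

Let $W$ be the least feasible total loss. The *gap* of an equilibrium is
$$\Gamma=\sup_p\Big[\sum_iL_i(p)-W(p)\Big].$$
The supremum is over *continuity points*, the beliefs at which all strategies are continuous, so a lower bound on $\Gamma$ cannot be due to play at a switch point alone. The corresponding shortfall in the average payoff is $g\Gamma/N$. An equilibrium is *efficient* if $\sum_iL_i=W$ everywhere.

## 4 The Planner's Problem

The planner chooses a measurable path of action profiles to minimize $\int F\,dt$, where $F=\sum_if_i$. Any control has total loss $aX+bY$, where $X,Y\in[0,N]$ are its losses conditional on the two states. Hence $W$ is concave, and the pair $(X,Y)$ of an optimal control is a supergradient. Optimal controls exist, because controls form a weak* compact set on which losses are continuous.

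Along an optimal path, let $P=aX$ and $Q=bY$ refer to the continuation. The *net costs* of putting player $i$ on $A$, $B$ and $S$ are
$$b-\alpha_iP,\qquad a-\beta_iQ,\qquad d(a+b).\tag{4.1}$$
A *minimizer* is a profile in which everyone uses only arms of least net cost. By the first-order condition, an optimal control is a minimizer at almost all times. Wherever $W$ is differentiable, $P=aW_a$, $Q=bW_b$, and the Bellman equation holds:
$$W=\min_k\{F-K_AP-K_BQ\}.\tag{4.2}$$
If a frozen profile attains this minimum, then $W=F/(1+K)$, so holding that profile forever is optimal.

If $d\ge\frac12$, that is, $g/s\ge2$, the first two net costs average to less than the third. The planner then never uses $S$, and $W$ does not depend on $d$. His choice for player $i$ follows the sign of
$$\varphi_i=a-b+\alpha_iP-\beta_iQ,$$
with positive values favoring $A$. Let $n_A$ and $n_B$ be the total efforts on the risky arms. When nobody uses $S$, we have $\dot P=-an_B$ and $\dot Q=-bn_A$, so
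$$\dot\varphi_i=-a(1+K_A+\alpha_in_B)+b(1+K_B+\beta_in_A).\tag{4.3}$$

I shall not need the planner's full solution. The following properties suffice; "all-$A$" is the profile with everyone on $A$.

**Lemma 4.1 (Optimal Paths)**

*(i) $W$ is differentiable at any belief that an optimal path reaches after crossing a nondegenerate interval.*

*(ii) There is a smallest $\ell_A>0$ such that, from all higher odds, it is optimal to play all-$A$ until $\ell_A$ is reached. All-$A$ is the only minimizer just above $\ell_A$. At $\ell_A$ it is a minimizer, but not the only one.*

*(iii) If $d\ge\frac12$, no interval is crossed downward by one optimal path and upward by another.*

PROOF: See Appendix A. ∎

## 5 Equilibria of the Non-Cooperative Game

A player compares the same three net costs as the planner, but counts only his own benefit from information.

**Lemma 5.1 (Incentives)** *In any equilibrium:*

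*(i) Near a continuity point with $K_A\ne K_B$, the loss $L_i$ is $C^1$, and $P_i=a\,\partial_aL_i$ and $Q_i=b\,\partial_bL_i$ solve*
$$P_i+Q_i=L_i,\qquad(1+K_A)P_i+(1+K_B)Q_i=f_i.\tag{5.1}$$
*Player $i$ uses only arms whose entries are least among*
$$b-\alpha_iP_i,\qquad a-\beta_iQ_i,\qquad d(a+b).\tag{5.2}$$

*(ii) No frozen profile in $\{A,B\}^N$ is played throughout an open interval.*

PROOF: See Appendix A. ∎

Call the team *balanced* if $\sum_{i\notin M}\alpha_i=\sum_{i\in M}\beta_i$ for some set $M$ of players.

**Proposition 5.2 (Only Identical Players Are Efficient)** *Let $g/s\ge2$.*

*(i) An efficient equilibrium exists if and only if $\alpha_1=\dots=\alpha_N=\beta_1=\dots=\beta_N$.*

*(ii) If the rates are not all equal and the team is not balanced, there is a $c>0$ such that every equilibrium has $\Gamma\ge c$. The constant does not depend on $g$ or $s$.*

PROOF: See Appendix B. ∎

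With equal rates, the planner reallocates effort only at $p=\frac12$. The risky arms have the same current cost there, so it does not matter that each player undervalues information. With unequal rates, the planner wants somebody to work on the less likely hypothesis. The proof shows that such a player's incentives cannot agree with the planner's at all beliefs, even through a coincidence of parameters.

Comparative advantage is not needed for this failure. Part (ii) applies to two players each of whom is equally fast on both arms, as soon as one is faster than the other. It also applies to two identical players, as soon as one hypothesis is easier to test.

## 6 Two Specialists

Now let $N=2$, $\alpha_1=\beta_2=\lambda$ and $\alpha_2=\beta_1=\mu$, with $0<\mu<\lambda$. The stakes are arbitrary. The specialized profile $(A,B)$ is frozen, so the team is balanced.

Lemma 5.1(ii) rules out specialization throughout an interval. The player on the less likely arm would join his partner, because a breakthrough on his own arm would not change what he does. Specialization can, however, be sustained at any finite number of beliefs, which I call *stations*. A player who leaves his specialty at a station pushes the belief into a region where the partner leaves his specialty too.

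**Proposition 6.1 (Stations)** *Suppose $p^\dagger\ge\frac12$ satisfies*
$$\frac{p^\dagger}{1-p^\dagger}\le\min\Big\{\frac{r+\lambda+\mu}{r+\lambda},\frac{r+\lambda}{r+\mu}\Big\},\qquad(\lambda+\mu)d\ge\lambda p^\dagger+\frac{r\mu}{r+\lambda}(1-p^\dagger).$$
*Take any stations $z_1<\dots<z_m$ in $[1-p^\dagger,p^\dagger]$, and let $q_j=(z_j+z_{j+1})/2$. The following is a regular equilibrium:*

- *$(A,B)$ at each station;*
- *$(A,A)$ on each $(z_j,q_j]$ and on $(z_m,1]$;*
- *$(B,B)$ at all other beliefs.*

PROOF: See Appendix B. ∎

The construction does not depend on the infinite penalty for inadmissibility. The proof shows that a deviation at a station is also unprofitable if the partner responds by dividing his effort between $A$ and $B$ so as to hold the belief in place.

Define
$$\bar p=\frac{r+2\lambda}{2r+3\lambda+\mu}>\frac12,$$
and consider the conditions
$$(r+\lambda+\mu)^2\ge(r+\lambda)(r+2\lambda),\tag{C1}$$
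$$1-\frac sg\ge\frac{\lambda}{\lambda+\mu}\,\bar p+\frac{\mu}{\lambda+\mu}\,\frac r{r+\lambda}\,(1-\bar p).\tag{C2}$$

**Proposition 6.2 (How Close Specialists Can Come to Efficiency)** *There are constants $c,C>0$, depending only on the parameters, such that:*

*(i) Every equilibrium with $n$ points of discontinuity has $\Gamma\ge c/(n+1)$.*

*(ii) If (C1) and (C2) hold, it is efficient to play $(A,B)$ on $[1-\bar p,\bar p]$, $(A,A)$ above this interval and $(B,B)$ below it. For each $n\ge3$, there is then a regular pure equilibrium with at most $n$ points of discontinuity and $\Gamma\le C/n$.*

*(iii) If (C1) or (C2) fails, every regular equilibrium has $\Gamma\ge c$.*

PROOF: See Appendix B. ∎

Both conditions ensure that player 1 is willing to use $B$ just below $\bar p$, which is what keeps player 2 in place. Condition (C1) makes him prefer $B$ to $A$, and (C2) makes him prefer it to $S$.

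At $\mu=\lambda$, (C1) is slack and (C2) is Klein's threshold (1.1). For $\mu<\lambda$, (C2) is strictly more demanding than (1.1). Condition (C1) does not involve the stakes. It requires $\mu/\lambda$ to be at least a number that rises from $\sqrt2-1$ to $\frac12$ as $r/\lambda$ goes from $0$ to $\infty$.

For example, let $r=\lambda=1$. Identical players are efficient when $g/s\ge8/5$. With $\mu=0.5$, regular equilibria approach efficiency exactly when $g/s\ge66/37$. With $\mu=0.4$, they never do.

These results answer Klein's question about specialization for this team. Under (C1) and (C2), every equilibrium specializes too little on $[1-\bar p,\bar p]$, by Lemma 5.1(ii). If both conditions are strict, a station can also be placed above $\bar p$. Optimistic players then divide their labor too early, so excessive specialization occurs as well.

## 7 Conclusion

For $g/s\ge2$, efficient Markov equilibria require all learning rates to be equal, and nearly efficient ones require equal rates or a balanced team. Two mirror-image specialists can approach efficiency under (C1) and (C2), but a loss of $\varepsilon$ takes on the order of $1/\varepsilon$ switch points. I have not determined which other balanced teams can approach efficiency, nor treated general rates when $g/s<2$.

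# Appendix

## A Auxiliary Results

### Proof of Lemma 4.1

(i) At a kink of $W$, limits of optimal controls from the two sides give two optimal controls with different $(X,Y)$. Prefixing the given path to each of them produces a kink at every belief crossed earlier. But a concave function of one variable has at most countably many kinks.

(ii) Since $X,Y\le N$, all-$A$ is the only minimizer for large $\ell$, and all-$B$ is the only one for small $\ell$. The infimum defining $\ell_A$ is therefore positive and finite. It is attained because $W$ is continuous. By (i), $W$ is differentiable on $[\ell_A,\infty)$.

On that interval, $W$ solves the linear differential equation for all-$A$. The excess net cost of any other arm is thus the restriction of a function analytic on $(0,\infty)$. It is nonnegative on $[\ell_A,\infty)$ and positive for large $\ell$, hence positive just above $\ell_A$.

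Supergradients at nearby beliefs converge to the gradient at $\ell_A$. So if all-$A$ were the only minimizer at $\ell_A$, it would remain so just below, contradicting the minimality of $\ell_A$.

(iii) Otherwise, almost every belief in the interval has one minimizer with $K_A>K_B$ and one with $K_A<K_B$, and hence also a frozen one. There, $W$ is the minimum of $F/(1+K)$ over the polytope of frozen profiles. This minimum is attained at a vertex, so $W=aX+bY$ with constant $X,Y$ on a subinterval. Then each $\varphi_i=a(1+\alpha_iX)-b(1+\beta_iY)$ has at most one zero. The minimizer is thus unique almost everywhere on the subinterval, a contradiction. ∎

### Proof of Lemma 5.1

(i) Near such a point, the belief moves in one direction and $\dot L_i=-f_i$. This is a linear differential equation in $p$ with continuous coefficients, which gives (5.1). Suppose player $i$ used an arm whose entry in (5.2) is not least. He could shift a little effort to a better arm on a small interval. This preserves the direction of motion, and hence admissibility, and it lowers his loss.

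(ii) By symmetry, suppose the interval contains beliefs $\frac12<p_1<p_0$. A player on $B$ has $L_i=P_i=a/(1+K)$ and $Q_i=0$, so his entry for $A$ is strictly below that for $B$. If he plays $A$ on $(p_1,p_0]$, the belief falls to $p_1$ and stops. This deviation is admissible and profitable. ∎

### Limits of Nearly Efficient Equilibria

**Lemma A.1** *Suppose a sequence of equilibria has gaps tending to zero, with $d$ either fixed or converging within $[\frac12,1]$. From each prior outside a countable set, there is a monotone optimal path with the following property.*

*Consider any nondegenerate time interval on which the path uses a constant pure profile with $K_A\ne K_B$. Let $L_i$ be the continuation losses along the path, and define $P_i,Q_i$ by (5.1). Then, on the closed interval, each player's arm is least in (5.2), $\sum_iP_i=P$, and $\sum_iQ_i=Q$.*

PROOF: Exclude the discontinuity points of all equilibria in the sequence. From any other prior, take a weak* limit of the equilibrium controls along a subsequence. Beliefs and continuation losses converge at every time, so the limit path is monotone and optimal.

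A pure profile is a vertex of the action set. On the given interval, the controls therefore converge in $L^1$, and almost everywhere along a further subsequence. Each equilibrium path spends zero time at discontinuity points with $K_A\neq K_B$. So at almost every time, Lemma 5.1(i) applies to all late terms of the subsequence. System (5.1) is nonsingular, so the inequalities pass to the limit. They extend to the closed interval by continuity.

Finally, by Lemma 4.1(i) and (4.2), $(P,Q)$ solves the sum over $i$ of the systems (5.1). ∎

I call these paths *limit paths*. Their priors are always chosen outside the countable set.

## B Proofs

### Proof of Proposition 5.2

Suppose first that all rates equal $\alpha$. Let everyone use the more likely arm, and split his effort evenly at $p=\frac12$. For $b=1$ and $\ell\ge1$, each player's loss is
$$1-\frac{N\alpha}{2+N\alpha}\,\ell^{-1/(N\alpha)}.$$
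Here $P_i,Q_i>0$, and $P_i=Q_i$ at $\ell=1$, so the symmetric extension is $C^1$. For $\theta\in\{1,N\}$, the quantity $a-b+\theta\alpha(P_i-Q_i)$ vanishes on arrival at $\ell=1$. Before arrival, its time derivative is $-(1+N\alpha)a+(1+\theta\alpha)b<0$, so it is positive. The safe arm is inferior because $d\ge\frac12$. Both the individual ($\theta=1$) and the planner's ($\theta=N$) Bellman equations hold, and the profile is an efficient equilibrium.

For the remaining assertions, take a sequence as in Lemma A.1 with $d\ge\frac12$. I show that either all rates are equal, or

$(*)$ on some open interval, the only minimizer is a frozen profile in $\{A,B\}^N$.

Since $(*)$ implies that the team is balanced, this proves (ii). Applied to a constant sequence, together with Lemma 5.1(ii), it completes the proof of (i).

**Step 1: Preliminaries.** Let $\ell_B$ be the analogue of $\ell_A$ for arm $B$. Let $z^+$ be the infimum of the odds reached by nonincreasing optimal paths from $\ell_A$. Let $z^-$ be the supremum of those reached by nondecreasing optimal paths from $\ell_B$. Lemma 4.1(iii) gives $z^-\le z^+$. Exchanging the arms if necessary, assume $z^+\ge1$. In particular, $\ell_A\ge1$.

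Let $M=\{i:\varphi_i(\ell_A)=0\}$, which is nonempty by Lemma 4.1(ii). Near $\ell_A$, all minimizers put the players outside $M$ on $A$. Let $k^M$ put $M$ on $B$ and everyone else on $A$. Below, $I$ is an open interval with right endpoint $\ell_A$, shortened as needed.

**Step 2: If $K_A\ge K_B$ at $k^M$, then $(*)$ holds.** In this case every minimizer on $I$ has $K_A\ge K_B$, and only $k^M$ can be frozen.

Suppose that a frozen minimizer exists at points of differentiability $\ell_1\in I$ arbitrarily close to $\ell_A$. Let $\Phi\ge W$ be the linear function giving the total loss from holding $k^M$. Then $\Phi=W$ at these points, and so $\Phi$ is tangent to $W$ at $\ell_A$. Computed from $\Phi$, each $\varphi_i/b$ is strictly increasing in $\ell$. Hence $\Phi$ solves (4.2) on $I$, with $k^M$ as its only minimizer. An optimal path from $(\ell_1,\ell_A)$ can leave this interval only through $\ell_1$, where $W=\Phi$. Integrating the Bellman inequality gives $W=\Phi$ on $(\ell_1,\ell_A)$, which yields $(*)$.

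Otherwise, $w(\ell)=W(\ell,1)$ satisfies
$$\ell w'=\min_kh_k(\ell,w),\qquad h_k=\frac{F-(1+K_B)w}{K_A-K_B},\tag{B.1}$$
almost everywhere on $I$, and hence everywhere on $I$. The minimum is over $k\in\{A,B\}^N$ with $K_A>K_B$. I derive a contradiction.

Let $w_k$ be the analytic solution of $\ell w'=h_k$ through $(\ell_A,w(\ell_A))$. Choose $k$ for which $w_k$ is largest just to the left of $\ell_A$. Then $w_k$ solves (B.1) there. If it did not, analyticity would give a $k'$ with $h_{k'}(\ell,w_k)<h_k(\ell,w_k)$ on a left neighborhood, and so $w_{k'}>w_k$ there. By uniqueness of solutions, $w=w_k$ on $I$.

Each $\varphi_i/b$ is therefore analytic up to and including $\ell_A$, and by (4.3) it is not identically zero. After shortening $I$, the profile $k$ is the only minimizer on $I$. It differs from all-$A$ by the definition of $\ell_A$, and its $B$-players belong to $M$. Since following $k$ from $\ell_A$ through $I$ is optimal, we have $\ell_A>z^+\ge1$, and every nonincreasing optimal path from $I$ keeps $\ell\ge1$.

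Take a limit path from $\ell_0\in I$. It starts with $k$ and is nonincreasing, so $a_t\ge b_t$ and $a_t/a_0\le b_t/b_0$ at all times. If $i$ starts on $B$ and $j$ starts on $A$, then
$$\frac{L_i}{a_0}\le\int_0^\infty\frac{a_t}{a_0}dt\le\int_0^\infty\frac{b_t}{b_0}dt\le\frac{L_j}{b_0}.$$
Let $i$ have the smallest loss among the $B$-players. At time zero, then, $L_i/f_i\le L_j/f_j$ for every $j$.

Set $\psi_j=\alpha_iP_j-\beta_iQ_j$. By (5.1),
$$\psi_j=(\alpha_i+\beta_i)\frac{f_j-(1+K_B)L_j}{K_A-K_B}-\beta_iL_j,$$
so $\psi_j/f_j$ is a decreasing function of $L_j/f_j$. Player $i$ is willing to use $B$, so $\psi_i\le b-a$. It follows that $\psi_j\le-(a-b)f_j/a$ for all $j$, and
$$\varphi_i=a-b+\sum_j\psi_j\le-(N-1)(a-b)\frac ba.$$
As $\ell_0\uparrow\ell_A>1$, this contradicts the fact that $\varphi_i(\ell_A)=0$ for all $i\in M$.

**Step 3: If $K_A<K_B$ at $k^M$, then the players in $M$ are identical and $\ell_A=1$.** Describe minimizers at $\ell_A$ by the efforts $x\in[0,1]^M$ on $B$. The frozen ones lie on the hyperplane
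$$\sum_{i\in M}(\alpha_i+\beta_i)x_i=\sum_{j=1}^N\alpha_j,$$
which meets the interior of the cube. Holding any of them is optimal and gives $(X,Y)=(n_B,n_A)/(1+K)$. As $W$ is differentiable at $\ell_A$, both $K$ and $n_B=\sum_Mx_i$ are the same for all of them. Hence $\alpha_i+\beta_i$ is constant on $M$. So is $\alpha_iP-\beta_iQ=b-a$. The members of $M$ thus have common rates $(\alpha,\beta)$ and a common $\varphi$.

Near $\ell_A$, (4.3) becomes
$$\dot\varphi=-a\Big(1+\sum_j\alpha_j\Big)+b(1+N\beta).$$
This vanishes along the frozen optimal paths, so
$$\ell_A=\frac{1+N\beta}{1+\sum_j\alpha_j},\tag{B.2}$$
and $\dot\varphi>0$ on $I$.

Consider a limit path from $\ell_0\in I$. If it is nonincreasing, then almost always while it is in $I$ some member of $M$ uses $A$. Thus $\varphi\ge0$, and so $\varphi>0$ after time zero. The path then plays all-$A$ until it leaves $I$. If this happened for $\ell_0$ arbitrarily close to $\ell_A$, continuity of $W$ would contradict the minimality of $\ell_A$.

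For $\ell_0$ close to $\ell_A$, the path is therefore nondecreasing. While it is in $I$, we have $\varphi\le0$, and so $\varphi<0$ because $\varphi$ is strictly increasing. The path thus plays $k^M$ until it reaches $\ell_A$, at a finite time $T$. By Lemma 4.1(ii), it then stays there.

Let $m=|M|$. At $T$, each $j\notin M$ has $L_j=b/(1+K)$. In terms of the frozen values $K$ and $n_B<m$, the rates under $k^M$ are $K_A=K-\alpha(m-n_B)$ and $K_B=K+\beta(m-n_B)$. Hence (5.1) gives $\alpha P_j=\beta Q_j$ at $T$.

Summing the incentive constraints of the members of $M$ gives, on $[0,T]$,
$$0\ge H:=\sum_{i\in M}(a-b+\alpha P_i-\beta Q_i)=\varphi+(m-1)(a-b)+\sum_{j\notin M}(\beta Q_j-\alpha P_j).$$
Thus $H(T)=(m-1)(a-b)\le0$, so $m=1$ or $\ell_A=1$.

Suppose $m=1$. Differentiating (5.1) gives $\dot P_j=0$ and $\dot Q_j=-b$ for $j\notin M$. As $\dot\varphi(T)=0$, we have $H(T)=0$ and $\dot H(T-)=-(N-1)\beta b<0$. Then $H>0$ just before $T$, a contradiction. Hence $\ell_A=1$.

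**Step 4: Conclusion.** Suppose $(*)$ fails. Then Step 3 applies and $\ell_A=1$, so $z^-\le z^+\le1$. Steps 2 and 3 therefore also apply with the arms exchanged, and give $\ell_B=1$. All-$B$ is then optimal just below $\ell_A$, so $M$ contains every player. By (B.2), $\alpha=\beta$. ∎

### Proof of Proposition 6.1

From here on, write
$$\Phi_1=\frac b{1+\lambda},\qquad\Phi_2=\frac a{1+\lambda},\qquad\Phi=\Phi_1+\Phi_2$$
for the losses from holding $(A,B)$.

A player cannot raise the belief while his partner uses $A$, and cannot lower it while his partner uses $B$. No deviation can therefore carry the belief past a station or a midpoint, and changing one's action at a station is inadmissible. It suffices to verify the Bellman equations on either side of a station. By symmetry, I consider only the right side.

Set $b=1$, and let $z$ be the odds at the station. Under $(A,A)$,
$$L_i=1-(1-\Phi_i(z,1))(z/\ell)^{1/(\lambda+\mu)},\qquad P_i=\frac{1-L_i}{\lambda+\mu}>0.$$
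The function $Q_i=L_i-P_i$ increases in $\ell$. It is nonnegative at $z$ because $z\ge(1+\lambda)/(1+\lambda+\mu)$. Hence $L_i/\ell$ is nonincreasing.

Player 2 weakly prefers $A$ to $B$ if and only if $(1+\lambda)L_2\le\ell$. Player 1 does so if and only if $(1+\mu)L_1\le\ell$. Both inequalities hold at $z$, the second because $z\ge(1+\mu)/(1+\lambda)$. They therefore hold above $z$.

Player 2 weakly prefers $A$ to $S$ if and only if
$$\lambda b+\mu L_2\le(\lambda+\mu)d(a+b).$$
With $\Phi_2$ in place of $L_2$, this holds at $p=1-p^\dagger$ by hypothesis, and hence at all higher $p$. We have just seen that $L_2\le\Phi_2$.

Player 1 then also prefers $A$ to $S$, provided $\lambda P_1\ge\mu P_2$. The ratio $P_1/P_2$ is constant. At $z$, the inequality reads $\lambda(\lambda-\mu)\ge\mu(1-z)$, which follows from $1-z\le(\lambda-\mu)/(1+\lambda)$. This proves the proposition.

Finally, suppose that player 2 deviates at a station and player 1 holds the belief there by dividing his effort between $A$ and $B$. Then
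$$K=\frac{\lambda\mu+\mu^2k_{2,A}+\lambda^2k_{2,B}}{\lambda+\mu},$$
so $f_2/(1+K)$ is minimized by a pure action. Arm $B$ gives $\Phi_2$, and arm $A$ gives $b/(1+\mu)\ge\Phi_2$. Arm $S$ gives at least $\Phi_2$ if $(\lambda+\mu)d(a+b)\ge\mu a+\lambda\Phi_2$. This is the mirror image of player 1's preference for $A$ over $S$, verified above. Deviations by player 1 are symmetric. ∎

### Proof of Proposition 6.2

The odds at $\bar p$ are $\bar\ell=(1+2\lambda)/(1+\lambda+\mu)$. Since $\mu<\lambda$,
$$1<\bar\ell<\frac{1+\lambda}{1+\mu}.\tag{B.3}$$
Condition (C1) says that $\bar\ell\le(1+\lambda+\mu)/(1+\lambda)$. Note also that $\varphi_1-\varphi_2=(\lambda-\mu)(P+Q)>0$.

**Part (ii).** Proposition 6.1 applies with $p^\dagger=\bar p$. Take $m\ge2$ equally spaced stations from $1-\bar p$ to $\bar p$. Let $V$ equal $\Phi$ on $[1-\bar p,\bar p]$ and the total equilibrium loss elsewhere. At $\bar\ell$, the formulas above give $P_1+P_2=\Phi_2$, so $V$ is $C^1$.

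I check that $V$ solves (4.2). On the middle interval,
$$(1+\lambda)\varphi_2=a(1+\lambda+\mu)-b(1+2\lambda)\le0,$$
and symmetrically $\varphi_1\ge0$. Above $\bar p$, (4.3) gives $\dot\varphi_2<0$, and $\varphi_2$ vanishes on arrival at $\bar p$. So $\varphi_1>\varphi_2>0$ there.

Above $\bar p$, the safe arm is no better than $A$, because $P\ge P_i$ and the players themselves prefer $A$. On the middle interval, the net cost of putting player 2 on $B$ increases in $p$, and at $\bar p$ it equals that of $A$. It is therefore at most $d$. The remaining cases are symmetric, so $V=W$.

The equilibrium is efficient outside the middle interval. From inside, it reaches a station within time $O(1/m)$, and is efficient from then on. Thus $\Gamma=O(1/m)$, with $2m-1$ points of discontinuity.

**Parts (i) and (iii).** There is nothing to prove unless some sequence of equilibria has $\Gamma\to0$, so assume that one does.

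**Step 1: The planner's solution near $\bar p$.** A limit path from just above $\ell_A$ plays $(A,A)$ until it reaches $\ell_A$. There, Lemma A.1 gives $\alpha_jP_j\ge b-d(a+b)$ for both players. Moreover $P>0$, since playing all-$A$ forever is not optimal.

Suppose $S$ tied with $A$ in (4.1) for player $i$. Then $b-d(a+b)=\alpha_iP>0$, so both $P_j$ are positive and $P_i\ge P=P_1+P_2$, which is impossible. By Lemma 4.1(ii), the tie at $\ell_A$ must be $\varphi_2=0<\varphi_1$, with $S$ strictly inferior for both players.

Thus $(A,B)$ is a minimizer at $\ell_A$, and $\Phi$ is tangent to $W$ there. The equation $\varphi_2=0$ gives $\ell_A=\bar\ell$. By symmetry and concavity, $W=\Phi$ on $[1-\bar p,\bar p]$, and $(A,B)$ is the only minimizer on some interval $U=(\bar p-\eta,\bar p)$.

The limit path therefore stops at $\bar p$ and plays $(A,B)$. Normalize $a+b=1$. Player 2's preference for $A$ over $S$ on arrival reads $(\lambda+\mu)d\ge\lambda b+\mu\Phi_2$. The right-hand side exceeds $\mu a+\lambda\Phi_2$ by $\lambda[b-(1+\mu)\Phi_2]$, which is positive by (B.3). As $\Phi_1<\Phi_2$, we may shorten $U$ so that, on its closure,
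$$a>b>(1+\mu)\Phi_j,\qquad(\lambda+\mu)d>\mu a+\lambda\Phi_j,\qquad j=1,2.\tag{B.4}$$
In particular, $d>\Phi_j$.

Now fix a nondegenerate compact interval $I\subset U$ and an arbitrary equilibrium. Below, $c$ and $C$ are positive constants that may change from line to line but do not depend on the equilibrium. We may assume that $\Gamma$ is smaller than any given constant of this kind.

**Step 2: Individual losses are close to $\Phi_j$.** Put
$$D_j=L_j-\Phi_j,\qquad\delta=2-k_{1,A}-k_{2,B},$$
$$e_1=f_1-(1+K_B)\Phi_1,\qquad e_2=f_2-(1+K_A)\Phi_2.$$
Take a compact interval $I'\subset U$ containing $I$ in its interior. Move its endpoints slightly, if necessary, so that they are continuity points. For a path starting at a continuity point $p\in I$, let $\tau\le\infty$ be the time at which it reaches an endpoint of $I'$. Then
$$D_j(p)=\int_0^\tau e_j\,dt+D_j(a_\tau,b_\tau).\tag{B.5}$$

Let $J=\int_0^\tau\delta\,(a+b)\,dt$. Since $(A,B)$ is the only minimizer on $I'$, we have $e_1+e_2\ge c\delta(a+b)$. Also $D_1+D_2\ge0$ on $I'$. Hence $J\le C\Gamma$.

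Next, $|e_j|\le C\delta(a+b)$ and $|D_j|\le a+b$. As $|\dot p|\le C\delta$ and $a+b$ is decreasing, $a_\tau+b_\tau\le CJ$. So (B.5) gives
$$|D_j|\le C\Gamma\quad\text{at continuity points of }I.\tag{B.6}$$
The same bound holds on $I'$, by using a larger interval. At a frozen continuity point, $J=\delta/(1+K)$, so $\delta\le C\Gamma$.

By (B.6), the inequalities (B.4) hold at continuity points of $I$ with $L_j$ in place of $\Phi_j$, and with a uniform margin.

**Step 3: Play where the belief moves.** At a continuity point in $I$ with $K_A\ne K_B$, Lemma 5.1 gives
$$L_1=\min\{b-\lambda P_1,\ a-\mu Q_1,\ d\}-\mu k_{2,A}P_1-\lambda k_{2,B}Q_1,$$
$$L_2=\min\{b-\mu P_2,\ a-\lambda Q_2,\ d\}-\lambda k_{1,A}P_2-\mu k_{1,B}Q_2.$$
Three facts follow.

(a) *If $k_{2,B}=0$, then $k_{1,A}=1$.* Suppose $P_1\ge0$. If player 1 used $B$, we would have $(1+\mu)L_1\ge a$. If he used $S$, we would have $L_1\ge d-\mu P_1$ and $d\le b-\lambda P_1$, so that $(\lambda+\mu)d\le\mu b+\lambda L_1$. Both contradict (B.4).

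Suppose $P_1<0$. Using $A$ or $S$ would give $L_1\ge\min\{b,d\}$, so $k_{1,B}=1$. If player 2 then used $A$, we would have $(1+\mu)L_2=b$. If he used $S$, we would have $(\lambda+\mu)d\le\mu a+\lambda L_2$. Both contradict (B.4), so this case cannot occur.

(b) *$D_2'(p)\le-c$.* If $k_{2,B}>0$, comparing $B$ with $A$ gives $(\lambda+\mu)Q_2\ge a-b+\mu L_2$. If $k_{2,B}=0$, then (a) gives $L_2\le b-(\lambda+\mu)P_2$, that is,
$$(\lambda+\mu)Q_2\ge a-b+\mu L_2+(1+\lambda)D_2.$$
In both cases $Q_2\ge c$. The claim follows from $Q_2=(1-p)(D_2-pD_2')$ and (B.6).

(c) *If $0<k_{2,B}<1$, then $k_{1,A}\ge1-C\Gamma$.* Evaluating player 2's equation at $B$ gives
$$(1+\lambda)D_2=k_{1,B}(\lambda P_2-\mu Q_2)+k_{1,S}\lambda P_2.$$
He is indifferent between $B$ and either $A$ or $S$. In these two cases, respectively,
$$\lambda P_2-\mu Q_2-(1+\lambda)D_2=b-(1+\mu)L_2\quad\text{or}\quad\frac{(\lambda+\mu)d-\mu a-\lambda L_2}{\lambda}.$$
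Thus $\lambda P_2\ge\lambda P_2-\mu Q_2\ge c$, and the claim follows from (B.6).

**Step 4: Proof of (i).** I claim that $D_2(p)+cp$ is nonincreasing on every interval of continuity points in $I$. It is enough to show this locally. Near a point where the belief moves, it is (b).

A frozen continuity point has $\delta\le C\Gamma$, so it has a neighborhood on which $\lambda k_{1,A}\ge\lambda-\mu$. Take $p_1<p_0$ in this neighborhood.

Suppose first that the equilibrium path from $p_1$ does not rise. Let player 2 deviate to $A$ on $(p_1,p_0]$. This is admissible and leaves the continuation from $p_1$ unchanged. The belief falls from $p_0$ to $p_1$ in a time $T$ of exact order $p_0-p_1$, during which $e_2\le b-a\le-c(a+b)$. Hence, using (B.6),
$$D_2(p_0)\le\int_0^Te_2\,dt+(a_T+b_T)D_2(p_1)\le D_2(p_1)-c(p_0-p_1).$$

If the path from $p_1$ rises, let $q$ be the first frozen belief in $(p_1,p_0]$, or $p_0$ if there is none. Fact (b) applies on $[p_1,q)$. The loss is left-continuous at $q$: if $q$ is frozen, paths from just below it stay close to $q$ and use profiles close to the one at $q$. If $q<p_0$, the deviation just described applies on $[q,p_0]$. This proves the claim.

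By (B.6), every interval of continuity points in $I$ now has length at most $C\Gamma$. One of them has length at least $|I|/(n+1)$, which proves (i).

**Step 5: If (C1) or (C2) fails, then $k_{1,B}\le C\Gamma$ at all continuity points of $I$.** Here $I$ is chosen close enough to $\bar p$. By Step 2, (a) and (c), we need only consider points where the belief moves and $k_{2,B}=1$.

Suppose (C2) fails. If player 1 used $B$ at such a point, we would have $L_1=a-(\lambda+\mu)Q_1$ and $a-\mu Q_1\le d$. These give $\lambda a+\mu L_1\le(\lambda+\mu)d$, which is false near $\bar p$ by (B.6). So $k_{1,B}=0$.

Suppose (C2) holds and (C1) fails. At $\bar p$ we then have $a-b>\mu\Phi_1$ and
$$(\lambda+\mu)d\ge\lambda a+\mu\Phi_1>(\lambda+\mu)b.$$
Near $\bar p$, therefore,
$$e_1=k_{1,B}(a-b-\mu\Phi_1)+k_{1,S}\big(d(a+b)-b\big)+\lambda(1-k_{2,B})\Phi_1\ge c\delta(a+b).$$
By (B.5), and (B.6) on $I'$, we get $D_1\ge cJ-C\Gamma J>0$ wherever the belief moves. But if $k_{2,B}=1$, player 1's equation gives $L_1\le b-\lambda L_1$, that is, $D_1\le0$. So there are no such points.

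**Step 6: Proof of (iii).** By Step 5 and regularity, $k_{1,B}\le\frac12$ throughout the interior of $I$. By playing $A$, player 2 can thus lower the belief at a speed bounded away from zero.

Let $q$ be a point of discontinuity in the interior of $I$. The limits $L_2(q\pm)$ exist by Step 4. I show that $L_2(q+)\le L_2(q-)$.

If there are beliefs $p_1\uparrow q$ from which the path does not rise, let player 2 deviate to $A$ on $(p_1,p_0]$, where $p_0\downarrow q$. This gives $L_2(p_0)\le L_2(p_1)+C(p_0-p_1)$, as required. Otherwise, all paths from just below $q$ rise, and there are two cases.

- They reach $q$ in finite time. Then $L_2(q-)=L_2(q)$. If they stop at $q$, use the same deviation with $p_1=q$. If they continue upward, then $L_2(q+)=L_2(q)$.
- They converge to $q$ without reaching it. Then the left limit of the profile at $q$ is frozen, and $L_2(q-)$ is the loss from holding it. Let player 2 use $A$ on $(p_1,p_0]$, and at $p_1$ shift just enough effort to $A$ to freeze the belief. This is admissible. The shift vanishes as $p_1\uparrow q$, so his loss from $p_0\downarrow q$ tends to $L_2(q-)$.

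Together with Step 4, this shows that $D_2(p)+cp$ is nonincreasing across all continuity points in the interior of $I$. Now (B.6) gives $c|I|\le C\Gamma$, which proves (iii). ∎

## References

Chatterjee, K. and R. Evans (2004): "Rivals' Search for Buried Treasure: Competition and Duplication in R&D," *RAND Journal of Economics*, 35, 160–183.

Das, K.: "Competition, Duplication and Learning in R&D," working paper.

Das, K. and N. Klein (2024): "Do Stronger Patents Lead to Faster Innovation? The Effect of Clustered Search," *International Economic Review*, 65.

Das, K., N. Klein and K. Schmid (2020): "Strategic Experimentation with Asymmetric Players," *Economic Theory*, 69, 1147–1175.

Hörner, J., N. Klein and S. Rady (2022): "Overcoming Free-Riding in Bandit Games," *Review of Economic Studies*, 89, 1948–1992.

Keller, G., S. Rady and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

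Klein, N. (2013): "Strategic Learning in Teams," *Games and Economic Behavior*, 82, 636–657.

Klein, N. and S. Rady (2011): "Negatively Correlated Bandits," *Review of Economic Studies*, 78, 693–732.
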